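# On the Optimal Depth of Attention-Based In-Context Learning for Categorical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

With categorical observations, a block of cross-attention and self-attention evaluates exactly one gradient of the in-context cross-entropy. We determine, up to logarithmic factors, how small that loss can be made with $L$ such blocks. Against latent functions of norm $B$, functional gradient descent (GD) guarantees excess loss $O(B^2/L)$, and Nesterov's method guarantees $O(B^2/L^2)$. We prove that the optimal rate is $B^2/L^3$. The upper bound holds for every kernel, embedding matrix and context of bounded norm. It does not depend on any dimension, and it is logarithmic in the vocabulary size. This settles the deterministic first-order complexity of softmax and logistic regression with bounded features. It also shows that $\tilde O(\gamma^{-2/3})$ softmax-attention queries suffice to find a separator for data with margin $\gamma$, a rate previously obtained with a stronger oracle.

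## 1 Introduction

In-context learning is often explained by showing that the layers of a Transformer carry out steps of an optimization method. Wang et al. (2024) brought this explanation to categorical data. In their attention block, cross-attention to the token embeddings computes the expected embedding under the current prediction. Self-attention then averages the residuals with a kernel. The block thereby performs one exact step of functional GD on the cross-entropy.

Their theory concerns stationarity of the GD parameters, and so does not say whether GD makes good use of the blocks. Their experiments show that added blocks lower the loss. They also show that a feedforward (FF) element helps, for reasons left open. Since each block reads the entire vocabulary, the number of blocks is a natural measure of cost. We therefore ask: *what is the lowest cross-entropy that $L$ blocks can guarantee?*

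The loss is convex and smooth, which suggests the answer $1/L^2$, the optimal rate for general smooth convex functions. That answer is wrong. The curvature of the cross-entropy changes only when the predicted token probabilities change, and the loss itself measures such changes. A suitable method can therefore learn the curvature from the gradients it has already computed.

### 1.1 Summary of Contributions

1. We identify the optimal rate for models built from these blocks (Section 4).
   - (a) With one cross-attention head per block, excess loss $\tilde O(B^2\log C/L^3)$ is attainable for a vocabulary of size $C$ (Theorem 1).
   - (b) Every deterministic method using $L$ gradients has worst-case excess loss $\Omega(\min\{1,B^2/L^3\})$, even with two categories (Theorem 2(a)).
   - (c) With bounded step sizes and momentum coefficients that do not depend on the context, the rate for weak signals is no better than $1/L^2$ (Theorem 2(b)). This identifies one provable use for the FF element.
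2. We derive a guarantee for prediction at the query (Corollary 1) and a near-optimal gradient method for linear separability (Corollary 2).

### 1.2 Related Work

The GD view of attention was developed for real-valued observations by von Oswald et al. (2023), Ahn et al. (2023) and Cheng et al. (2024). For classification, there are constructions of GD (Bai et al., 2023), normalized GD (Zhang & Cao, 2026) and Newton's method (Giannou et al., 2024). The last manipulates the Hessian explicitly, which the blocks studied here do not do.

For log-sum-exp losses accessed through gradients, the best dimension-free guarantee we know of is the $1/L^2$ rate of Nesterov (1983; 2005). The quasi-Newton method of Jiang & Mokhtari (2023) improves on it once the number of steps exceeds the dimension. Carmon et al. (2020) need $\tilde O(B^{2/3})$ iterations, but each solves a linear system in the Hessian. Ouyang & Squires (2019) give a $1/L^2$ lower bound for logistic regression in terms of the spectral norm of the data. We bound the norm of each example instead, so there is no conflict.

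The closest results concern matrix games. Karmarkar et al. (2026a) find a separator for data with margin $\gamma$ using $\tilde O(\gamma^{-2/3})$ two-sided matrix-vector products; see also Karmarkar et al. (2026b). Kornowski & Shamir (2024) prove a matching lower bound for deterministic methods. In our terms, their oracle reveals all $C$ logits and accepts an arbitrary weighting of the vocabulary. Cross-attention returns only one softmax average. We obtain their rate from this weaker oracle, and we treat general softmax regression with the optimal dependence on the accuracy.

Our method uses several existing ideas:

- The outer loop is an accelerated proximal method (Monteiro & Svaiter, 2013), confined to small balls (Carmon et al., 2020) and damped as in Carmon et al. (2022).
- From Karmarkar et al. (2026a) we take the use of averages on dyadic time scales, which split a reweighted data matrix into pieces of small total Frobenius norm.
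- Rank-one preconditioner updates with a determinant potential are due to Dunagan & Harvey (2007). Vladu (2023) extended them to changing Hessians.

The main new step is to show that, along our iterates, the regularized Hessians stay within a constant factor of a sequence whose changes have small *total rank*. Gradients alone suffice to track such a sequence.

## 2 Model Setup

### 2.1 Softmax model and in-context loss

There are $C\ge2$ categories, with embedding vectors $w_1,\dots,w_C\in\mathbb R^{d'}$ satisfying $\|w_c\|\le1$. The latent function is $f(x)=A\psi(x)$. The feature map $\psi$ takes values in a Hilbert space, and its kernel $\kappa(x,x')=\langle\psi(x),\psi(x')\rangle$ satisfies $\kappa(x,x)\le1$. A bias can be included through a constant feature. Token probabilities are
$$p(y\mid f)=\frac{\exp(w_y^Tf)}{\sum_c\exp(w_c^Tf)}.$$
For a context $\{(x_i,y_i)\}_{i=1}^N$, define
$$\mathcal L(A)=-\frac1N\sum_{i=1}^N\log p\big(y_i\mid A\psi(x_i)\big),\qquad \mathrm{Gap}_B(\hat A)=\mathcal L(\hat A)-\min_{\|A\|\le B}\mathcal L(A),$$
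where $\|A\|$ is the Hilbert–Schmidt norm. We make no assumption on how the context is generated.

### 2.2 One attention block computes one gradient

Suppose position $j\le N+1$ holds $f_{j,k}=A_k\psi(x_j)$. Cross-attention with query $f_{i,k}$, and with the embeddings as keys and values, returns $\mathbb E(w)_{|f_{i,k}}=\sum_c p(c\mid f_{i,k})w_c$. Put $r_{i,k}=w_{y_i}-\mathbb E(w)_{|f_{i,k}}$. Kernel self-attention then returns
$$\Delta f_{j,k}=\frac1N\sum_{i=1}^N r_{i,k}\,\kappa(x_i,x_j)=-\nabla\mathcal L(A_k)\,\psi(x_j).\tag{1}$$
This is the block of Wang et al. (2024), who set $f_{j,k+1}=f_{j,k}+\alpha\,\Delta f_{j,k}$.

### 2.3 Fixed and adaptive coefficients

We allow any linear combination of earlier block outputs:
$$f_{j,0}=0,\qquad f_{j,k}=\sum_{s<k}\alpha_{k,s}\,\Delta f_{j,s}\quad(1\le k\le L).\tag{2}$$
Equivalently, $A_k=-\sum_{s<k}\alpha_{k,s}\nabla\mathcal L(A_s)$.

The model has *fixed coefficients* if the $\alpha_{k,s}$ do not depend on the context. This covers GD with any step sizes and any momentum. The model is *adaptive* if $\alpha_{k,\cdot}$ is a function of the inner products
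$$G_{s,s'}=\langle\nabla\mathcal L(A_s),\nabla\mathcal L(A_{s'})\rangle=\frac1N\sum_{i=1}^N r_{i,s}^T\,\Delta f_{i,s'},\qquad s,s'<k.\tag{3}$$

### 2.4 Geometry of the cross-entropy

Let $a_{ic}=w_c\psi(x_i)^T$, so that $\|a_{ic}\|\le1$. The loss depends only on the projection of $A$ onto the span of the $a_{ic}$. We regard this span as a finite-dimensional Euclidean space, and write its points as column vectors $z,q,u,v$.

Let $p_{ic}(z)\propto\exp\langle a_{ic},z\rangle$ be the predicted probabilities, and let $\bar a_i(z)=\sum_cp_{ic}(z)a_{ic}$. The Hessian factors as
$$H(z)=\nabla^2\mathcal L(z)=M(z)^TM(z),$$
where $M(z)$ has one row $\sqrt{p_{ic}(z)/N}\,(a_{ic}-\bar a_i(z))^T$ for each pair $(i,c)$. Finally, let
$$D(z',z)=\mathcal L(z')-\mathcal L(z)-\langle\nabla\mathcal L(z),z'-z\rangle .$$

**Lemma 1.** *For all $z,z'$:*

1. *$\mathcal L\ge0$, $\mathcal L(0)=\log C$, $\|\nabla\mathcal L(z)\|\le2$ and $\|M(z)\|_F\le1$. In particular, $H(z)\preceq I$.*
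2. *$H(z')\preceq e^{2\|z-z'\|}H(z)$.*
3. *$\|M(z)-M(z')\|_F^2\le16\,D(z',z)$.*

The upper bound uses no other property of the loss. Part 3 is central, because $D$ is the slack in the convexity inequality, which a convergence proof can accumulate.

## 3 Attention-Based Inference Beyond Nesterov's Rate

The method has three parameters: a power of two $\lambda\le1$, and integers $J,\ell\ge1$. Set
$$\tau=2^{-J},\qquad\eta=\tau/J,\qquad\rho_j=2^{-j}+\eta,\qquad\Theta=J2^J\ell .$$
Then $\sum_{j=1}^J2^{-j}+\tau=\sum_{j=1}^J\rho_j=1$ and $\eta\Theta=\ell$.

Given a center $q$, write $\mathcal L_\mu(z)=\mathcal L(z)+\frac\mu2\|z-q\|^2$. We call $z$ *$\mu$-accurate* if
$$\|\nabla\mathcal L_\mu(z)\|\le\tfrac\mu2\|z-q\|.\tag{4}$$

### 3.1 Momentum on many time scales

Initialize $m_1=\dots=m_J=v=0$ and a clock $T=0$. While $T<\Theta$, perform the following *outer step*.

1. Set $q=\sum_{j=1}^J2^{-j}m_j+\tau v$.
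2. Set $\mu=2^{11}$ and $z=q-\nabla\mathcal L(q)/\mu$. While $\mu>\lambda$ and $\|z-q\|\le2^{-10}$, halve $\mu$ and then replace $z$ by $\mathrm{Refine}(\mu,q,z)$.
3. With $\theta=\lambda/\mu$, update
$$m_j\leftarrow m_j+\theta\rho_j(z-m_j),\qquad v\leftarrow\Pi_B\Big(v-\frac{\nabla\mathcal L(z)}{\mu\tau}\Big),\qquad T\leftarrow T+\theta .$$

Here $\Pi_B$ is projection onto the ball of radius $B$. The output is $\frac1J\sum_jm_j$.

### 3.2 Learning the curvature from gradients

Each level $\mu\in\{\lambda,2\lambda,\dots,2^{10}\}$ has its own preconditioner $P$. It starts at $\mu I$ and is *kept from one call to the next*.

$\mathrm{Refine}(\mu,q,z^0)$ starts at $z=z^0$ and returns $z$ as soon as it is $\mu$-accurate. Until then, it repeatedly computes
$$s=-\tfrac1{54}P^{-1}\nabla\mathcal L_\mu(z),\qquad b=\nabla\mathcal L_\mu(z+s)-\nabla\mathcal L_\mu(z),$$
at the cost of one new gradient, and applies the first of these rules that fits.

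- **(a)** If $b^TP^{-1}b>54\,b^Ts$, set $P\leftarrow P+3bb^T/(b^TP^{-1}b)$.
- **(b)** If $s^TPs>54\,b^Ts$, set $P^{-1}\leftarrow P^{-1}+3ss^T/(s^TPs)$.
- **(c)** Otherwise, set $z\leftarrow z+s$.

We call (a) and (b) *repairs*. After a repair, the eigenvalues of $P$ are clipped to $[\mu,2+3\mu]$ and $z$ is reset to $z^0$.

### 3.3 Realization with attention blocks

By induction, every vector formed above lies in the span of the gradients evaluated so far. Every $P-\mu I$ is symmetric with range in that span. All operations commute with isometries, so the method can be run on any vectors having the Gram matrix (3). Doing so gives the coefficients of its next query, or of its output, as a function of $G$. The method is therefore an adaptive model of the form (2). If it stops early, the remaining blocks repeat its output.

In the network, each position stores the vectors $r_{i,s}$ and $\Delta f_{i,s}$, together with $G$, in $O(Ld'+L^2)$ coordinates of scratch space. After the two attention layers of Section 2.2, three operations follow:

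1. A position-wise map forms the products $r_{i,s}^T\Delta f_{i,s'}$.
2. A head with uniform attention weights averages them over the context, giving (3).
3. A second position-wise map computes the coefficients and applies (2).

The position-wise maps play the role of the FF element. They do not depend on the embeddings or the kernel, and the coefficients are computed by linear algebra on matrices of order at most $L$.

## 4 Theoretical Analysis

**Theorem 1 (Upper bound).** *There is an absolute constant $c$ with the following property. For all $B,\varepsilon>0$ and $C\ge2$, there is an adaptive model with*
$$L\le c\left(1+\Big(\frac{B^2\log C}{\varepsilon}\Big)^{1/3}\right)\log^7\Big(2+\frac{B^2}{\varepsilon}\Big)$$
*blocks such that $\mathrm{Gap}_B(A_L)\le\varepsilon$ and $\|A_L\|\le B+2L$, for all embeddings, kernels and contexts as in Section 2.1.*

**Theorem 2 (Lower bounds).** *Let $L\ge1$ and $C=2$, with embeddings $\pm1$ and the linear kernel.*

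*(a) Let $B>0$. For every deterministic method that evaluates $\mathcal L$ and $\nabla\mathcal L$ at $L$ points and outputs $\hat A$, there is a context in $\mathbb R^{2L+2}$ with*
$$\mathrm{Gap}_B(\hat A)\ge\tfrac1{80}\min\{1,B^2/L^3\}.$$

*(b) For every $\Lambda>0$ there is $B_0=B_0(L,\Lambda)>0$ such that, if $0<B\le B_0$, every model with fixed coefficients $|\alpha_{k,s}|\le\Lambda$ has $\mathrm{Gap}_B(A_L)\ge B^2/(100L^2)$ on some context.*

The proofs are in Appendices C and D. We draw out three consequences.

**1. The optimal depth.** For $\varepsilon$ below a small constant times $\min\{1,B^2\}$, the number of blocks that is necessary and sufficient is $(B^2/\varepsilon)^{1/3}$, up to logarithmic factors. In the regime of Theorem 2(b), no tuning of step sizes or momentum reaches this depth.

**2. Prediction at the query.** The guarantee on the context transfers to a fresh observation.

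**Corollary 1.** *Let $(x_i,y_i)_{i\le N+1}$ be i.i.d. from any distribution. The model of Theorem 1 satisfies*
$$\mathbb E\big[-\log p(y_{N+1}\mid f_{N+1,L})\big]\le\inf_{\|A\|\le B}\mathbb E\big[-\log p(y\mid A\psi(x))\big]+\varepsilon+6(B+2L)\sqrt{d'/N}.$$

**3. Softmax against hard attention.** Kornowski & Shamir (2024) show that a deterministic method needs $\Omega(\gamma^{-2})$ queries to find a separator if each query returns only a worst-classified point. This is what hard attention returns. With softmax attention, their two-sided lower bound $\tilde\Omega(\gamma^{-2/3})$ is attained.

**Corollary 2.** *Let $\|a_1\|,\dots,\|a_n\|\le1$, and suppose some unit vector $u$ has $\langle a_c,u\rangle\ge\gamma>0$ for all $c$. Then a vector $z$ with $\langle a_c,z\rangle>0$ for all $c$ can be found deterministically from $\gamma^{-2/3}\,\mathrm{polylog}(2n/\gamma)$ gradients of $\log(1+\sum_ce^{-\langle a_c,z\rangle})$.*

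## 5 Conclusions

Attention blocks that compute gradients of the cross-entropy can reduce it at rate $1/L^3$ and no faster, up to logarithmic factors. The gain over GD comes entirely from how the block outputs are combined.

The results have limits. The constants and logarithmic factors are large, arithmetic is exact, and we report no experiments. The position-wise maps are explicit algorithms, and we have not bounded the size of ReLU networks approximating them. The lower bounds do not cover architectures that access the context by other means, for example by forming Hessians. Whether training finds a model with the optimal rate remains open.

## References

- Ahn, K., Cheng, X., Daneshmand, H., and Sra, S. Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*, 2023.
- Arjevani, Y. and Shamir, O. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016.
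- Bai, Y., Chen, F., Wang, H., Xiong, C., and Mei, S. Transformers as statisticians. *NeurIPS*, 2023.
- Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
- Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., and Tian, K. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.
- Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y., and Sidford, A. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.
- Cheng, X., Chen, Y., and Sra, S. Transformers implement functional gradient descent to learn non-linear functions in context. *ICML*, 2024.
- Dunagan, J. and Harvey, N. Iteratively constructing preconditioners via the conjugate gradient method. *STOC*, 2007.
- Giannou, A., Yang, L., Wang, T., Papailiopoulos, D., and Lee, J. D. How well can Transformers emulate in-context Newton's method? Preprint, 2024.
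- Jiang, R. and Mokhtari, A. Accelerated quasi-Newton proximal extragradient. *NeurIPS*, 2023.
- Karmarkar, I., O'Carroll, L., and Sidford, A. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026a.
- Karmarkar, I., O'Carroll, L., and Sidford, A. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026b.
- Kornowski, G. and Shamir, O. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.
- Maurer, A. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- Monteiro, R. and Svaiter, B. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Nesterov, Y. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
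- Nesterov, Y. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- Ouyang, Y. and Squires, T. Some worst-case datasets of deterministic first-order methods for solving binary logistic regression. Preprint, 2019.
- Vladu, A. Interior point methods with a gradient oracle. *STOC*, 2023.
- von Oswald, J., et al. Transformers learn in-context by gradient descent. *ICML*, 2023.
- Wang, A. T., Convertino, W., Cheng, X., Henao, R., and Carin, L. On understanding attention-based in-context learning for categorical data. arXiv:2405.17248, 2024.
- Zhang, C. and Cao, Y. Transformers efficiently perform in-context logistic regression via normalized gradient descent. arXiv:2605.06609, 2026.

# APPENDIX

## A Summary of the Appendix

- **Section B:** proof of Lemma 1.
- **Section C:** proof of Theorem 1.
- **Section D:** proof of Theorem 2.
- **Section E:** proofs of the corollaries.

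## B Proof of Lemma 1

**Part 1.** The statements about values are immediate. Also $\nabla\mathcal L=\frac1N\sum_i(\bar a_i-a_{iy_i})$, and $\sum_cp_{ic}\|a_{ic}-\bar a_i\|^2\le\sum_cp_{ic}\|a_{ic}\|^2\le1$.

For the other parts, fix $i$ and drop it from the notation. Let $p,\bar a$ correspond to $z$, and let $p',\bar a'$ correspond to $z'$.

**Part 2.** Each logit moves by at most $\|z-z'\|$, so $p'_c\le e^{2\|z-z'\|}p_c$. For any direction $u$,
$$\sum_cp'_c\langle a_c-\bar a',u\rangle^2\le\sum_cp'_c\langle a_c-\bar a,u\rangle^2\le e^{2\|z-z'\|}\sum_cp_c\langle a_c-\bar a,u\rangle^2 .$$
Now average over $i$.

**Part 3.** Let $h^2=\sum_c(\sqrt{p_c}-\sqrt{p'_c})^2$. We use the standard inequalities $\|p-p'\|_1\le2h$ and $h^2\le\mathrm{KL}(p\|p')$. Write
$$\sqrt{p_c}(a_c-\bar a)-\sqrt{p'_c}(a_c-\bar a')=(\sqrt{p_c}-\sqrt{p'_c})(a_c-\bar a)+\sqrt{p'_c}(\bar a'-\bar a).$$
Stacked over $c$, the first term has Frobenius norm at most $2h$. The second has norm $\|\bar a'-\bar a\|\le\|p-p'\|_1\le2h$. The squared norm of their sum is thus at most $16\,\mathrm{KL}(p\|p')$. Finally,
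$$\mathrm{KL}(p\|p')=\log\sum_ce^{\langle a_c,z'\rangle}-\log\sum_ce^{\langle a_c,z\rangle}-\langle\bar a,z'-z\rangle ,$$
and the average of this quantity over $i$ is $D(z',z)$. ∎

## C Proof of Theorem 1

### C.1 Setup

The proof has four parts.

1. Between repairs, Refine converges quickly and stays near $q$ (Section C.2).
2. The number of repairs is controlled by the total rank of the changes in any sequence of approximate Hessians (Section C.3).
3. The outer loop converges, with a bound on the accumulated slack $D$ at every time scale (Section C.4).
4. This bound yields approximate Hessians whose changes have small total rank (Section C.5).

Section C.6 chooses the parameters and counts gradients. All implied constants are absolute.

### C.2 Progress between repairs

An *attempt* is a run of Refine from $z^0$ until it returns or makes a repair. During an attempt $P$ is constant, and $\mu I\preceq P\preceq(2+3\mu)I$. Note that $(2+3\mu)/\mu\le5/\lambda$.

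**Lemma 2.** *Suppose $z^0$ is $2\mu$-accurate and $\|z^0-q\|\le2^{-10}$. Then each attempt evaluates $O(\log(2/\lambda))$ gradients, all at points within distance $1/4$ of $q$.*

*Proof.* Let $g_k$ be the value of $\nabla\mathcal L_\mu(z)$ after $k$ uses of rule (c), and write $\|g\|_*^2=g^TP^{-1}g$. Since $g_0=\nabla\mathcal L_{2\mu}(z^0)-\mu(z^0-q)$, we have
$$\|g_0\|\le2\mu\|z^0-q\|.\tag{5}$$
When rule (c) applies, $g_{k+1}=g_k+b$ and $P^{-1}g_k=-54s$. Neither test (a) nor test (b) has fired, so
$$\|g_{k+1}\|_*^2=\|g_k\|_*^2-108\,b^Ts+\|b\|_*^2\le\|g_k\|_*^2-54\,b^Ts\le\|g_k\|_*^2-s^TPs=(1-54^{-2})\|g_k\|_*^2 .$$

The step computed from $g_k$, whether accepted or not, has length at most
$$\frac{\|g_k\|_*}{54\sqrt\mu}\le(1-54^{-2})^{k/2}\frac{\|g_0\|}{54\mu}.$$
These lengths sum to at most $108\|g_0\|/\mu$. By (5), every point visited is within $217\cdot2^{-10}<1/4$ of $q$.

It remains to bound the number of steps. Let $z^\mu$ minimize $\mathcal L_\mu$, and put $\delta_\mu=\|z^\mu-q\|$. Adding the inequalities $\mathcal L_\mu(z^\mu)\le\mathcal L_\mu(z^{2\mu})$ and $\mathcal L_{2\mu}(z^{2\mu})\le\mathcal L_{2\mu}(z^\mu)$ gives $\delta_{2\mu}\le\delta_\mu$. Strong convexity gives
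$$\|z-z^\mu\|\le\|\nabla\mathcal L_\mu(z)\|/\mu.$$
Applied at level $2\mu$ to $z^0$, this shows that $\|z^0-q\|\le2\delta_{2\mu}$. Hence $\|g_0\|\le4\mu\delta_\mu$.

Once $\|g_k\|\le\|g_0\|/12$, we have $\|g_k\|\le\mu\delta_\mu/3$ and therefore $\|z-q\|\ge2\delta_\mu/3$. Then (4) holds. Since $\|g_k\|^2\le(5/\lambda)(1-54^{-2})^k\|g_0\|^2$, this happens within $O(\log(2/\lambda))$ steps. ∎

Every call made by the method satisfies the hypothesis of Lemma 2. Indeed, the first point in step 2 is $2^{11}$-accurate because $\|\nabla\mathcal L(z)-\nabla\mathcal L(q)\|\le\|z-q\|$. Each later point is returned by Refine at the previous level, and the loop checks the distance condition.

### C.3 A potential for the repairs

For positive definite $P$ and $K$, let
$$\Phi(P,K)=\log\det\frac{P+K}2-\frac12\log\det P-\frac12\log\det K .$$
Concavity of $\log\det$ gives $\Phi\ge0$. Also $\Phi(K,K)=0$ and $\Phi(P^{-1},K^{-1})=\Phi(P,K)$.

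Fix a level $\mu$. Call $K$ *admissible* if $\mu I\preceq K\preceq(2+3\mu)I$. Say that $K$ *fits at $q$* if
$$\tfrac19K\preceq H(z)+\mu I\preceq9K\qquad\text{whenever }\|z-q\|\le\tfrac14 .$$

**Lemma 3.** *Let $K$ and $K'$ be admissible.*

1. *$|\Phi(P,K)-\Phi(P,K')|\le\frac32\operatorname{rank}(K-K')\log(5/\lambda)$.*
2. *If $K$ fits at $q$, then each repair in a call with center $q$, together with its clipping, lowers $\Phi(P,K)$ by at least $1/4$.*

*Proof.* For part 1, consider $K^{-1}K'$ and $(P+K)^{-1}(P+K')$. Their eigenvalues lie in $[\lambda/5,5/\lambda]$, and each matrix has at most $\operatorname{rank}(K-K')$ eigenvalues different from $1$. Taking determinants proves the claim.

For part 2, write $b=\bar Hs$, where $\bar H$ is the average of $H+\mu I$ over the segment from $z$ to $z+s$. By Lemma 2, $K/9\preceq\bar H\preceq9K$. Consequently
$$b^TK^{-1}b\le9\,b^Ts,\qquad s^TKs\le9\,b^Ts.\tag{6}$$
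Rule (a) multiplies $\det P$ by $4$. It multiplies $\det(P+K)$ by
$$1+3\,\frac{b^T(P+K)^{-1}b}{b^TP^{-1}b}\le1+3\cdot\frac9{54}=\frac32 .$$
Thus $\Phi$ falls by at least $\log(4/3)>1/4$. Rule (b) is the same calculation for $(P^{-1},K^{-1})$, using the second inequality in (6).

Finally, carry out the clipping by moving one eigenvalue $\xi$ of $P$ at a time, with unit eigenvector $e$. Then
$$\frac{\partial\Phi}{\partial\xi}=e^T(P+K)^{-1}e-\frac1{2\xi},\qquad\frac1{\xi+2+3\mu}\le e^T(P+K)^{-1}e\le\frac1{\xi+\mu}.$$
The derivative is negative for $\xi<\mu$ and positive for $\xi>2+3\mu$. So clipping does not increase $\Phi$. ∎

By Lemma 1, the matrix $H(q)+\mu I$ is admissible and fits at $q$. Every call therefore makes finitely many repairs and returns. Since each outer step has $\theta\ge2^{-11}\lambda$, the whole method terminates. From now on we analyze the completed run.

### C.4 The outer loop

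Let $q_t,z_t,\mu_t,\theta_t$ be the values used in the update of outer step $t=1,2,\dots$. Let $m_{j,t}$ and $v_t$ be the values before that step. The point $z_t$ is $\mu_t$-accurate, and $\|z_t-q_t\|\le1/4$.

Each $m_{j,t}$ is the mean of a probability measure $\pi_{j,t}$. Here $\pi_{j,1}$ is the point mass at $0$, and $\pi_{j,t+1}$ is the mixture of $\pi_{j,t}$ and the point mass at $z_t$, with weights $1-\theta_t\rho_j$ and $\theta_t\rho_j$. Define
$$S_t=\sum_{j=1}^J2^{-j}\int D(z',z_t)\,d\pi_{j,t}(z'),\qquad\Gamma=3J\ell\log C .$$

**Lemma 4.**

1. *If $\|u\|\le B$ and $\mathcal L(0)-\mathcal L(u)\le2B^2$, then the output $\hat z$ satisfies $\mathcal L(\hat z)-\mathcal L(u)\le2B^2(\lambda\tau^2+e^{-\ell})$.*
2. *$\sum_t\theta_tS_t\le\Gamma$, and there are $O(\Theta+\Gamma/\lambda)$ outer steps.*

*Proof.* For any $u$ with $\|u\|\le B$, define
$$E=\mathcal L-\mathcal L(u),\qquad\mathcal E_t=\sum_j\int E\,d\pi_{j,t},\qquad V_t=\frac{\lambda\tau^2}2\|v_t-u\|^2,\qquad\Psi_t=\mathcal E_t+V_t .$$
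Fix $t$ and write $g=\nabla\mathcal L(z_t)$. Squaring (4) gives
$$\langle g,q_t-z_t\rangle\ge\frac{\|g\|^2}{2\mu_t}+\frac{3\mu_t}8\|z_t-q_t\|^2.\tag{7}$$
Projection does not increase the distance to $u$, so
$$V_{t+1}-V_t\le\theta_t\Big(\tau\langle g,u-v_t\rangle+\frac{\|g\|^2}{2\mu_t}\Big).\tag{8}$$

Consider the probability measure that gives weight $2^{-j}$ to each $\pi_{j,t}$ and weight $\tau$ to the point $u$. Its mean is $q_t+\tau(u-v_t)$. Integrate the identity $E(z')=E(z_t)+\langle g,z'-z_t\rangle+D(z',z_t)$ against it, and drop the term $\tau D(u,z_t)\ge0$. This gives
$$U_t:=\sum_j2^{-j}\int E\,d\pi_{j,t}-E(z_t)\ge\langle g,q_t-z_t\rangle+\tau\langle g,u-v_t\rangle+S_t.\tag{9}$$
Since $\sum_j\rho_j=1$ and $\rho_j=2^{-j}+\eta$, the update of the measures gives
$$\mathcal E_{t+1}-\mathcal E_t=-\theta_tU_t-\theta_t\eta\,\mathcal E_t.$$
Combining this with (7)–(9), and using $\theta_t\mu_t=\lambda$, we obtain
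$$\Psi_{t+1}+\frac{3\lambda}8\|z_t-q_t\|^2+\theta_tS_t\le\Psi_t-\theta_t\eta\,\mathcal E_t.\tag{10}$$

For part 1, note that $V_t\le\bar V:=2\lambda\tau^2B^2$, so $\mathcal E_t\ge\Psi_t-\bar V$. Then (10) gives
$$\Psi_{t+1}-\bar V\le(1-\theta_t\eta)(\Psi_t-\bar V).$$
Initially $\Psi_1-\bar V\le\mathcal E_1\le2JB^2$, and $\eta\sum_t\theta_t\ge\ell$. Hence the final value of $\mathcal E$ is at most $\bar V+2JB^2e^{-\ell}$. By Jensen's inequality, $E(\hat z)$ is at most this quantity divided by $J$.

For part 2, take $u=0$. Then $\Psi_1=0$, and $\Psi_t\ge\mathcal E_t\ge-J\log C$ by Lemma 1. Also $\eta\sum_t\theta_t\le\ell+1$. Summing (10) gives
$$\sum_t\Big(\frac{3\lambda}8\|z_t-q_t\|^2+\theta_tS_t\Big)\le(\ell+2)J\log C\le\Gamma .$$
At most $\Theta$ steps have $\theta_t=1$. Every other step has $\mu_t>\lambda$, and therefore $\|z_t-q_t\|>2^{-10}$. There are $O(\Gamma/\lambda)$ such steps. ∎

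### C.5 Approximate Hessians with small total rank

**Lemma 5.** *Fix a level $\mu$, and let $t_1<t_2<\cdots$ be the outer steps that call Refine at this level. There are admissible matrices $K_0=\mu I,K_1,K_2,\dots$ such that $K_i$ fits at $q_{t_i}$ for each $i\ge1$, and*
$$\sum_{i\ge1}\operatorname{rank}(K_i-K_{i-1})=O(J^2\Gamma/\lambda).$$

*Proof.* Write $M_t=M(z_t)$ and $\bar M_{j,t}=\int M\,d\pi_{j,t}$. Then
$$\bar M_{j,t+1}-\bar M_{j,t}=\theta_t\rho_j(M_t-\bar M_{j,t}).\tag{11}$$

**Step 1: dyadic windows.** Let $T_t=\sum_{t'<t}\theta_{t'}$. For $1\le j\le J$, a *window of scale $j$* is a set
$$W=\{t:k2^j\le T_t<(k+1)2^j\},\qquad k\in\{0,\dots,\Theta/2^j-1\}.$$
The windows of each scale partition the outer steps into intervals. Each window of scale $j+1$ is the union of two windows of scale $j$, and we call it their parent. Since $\theta_t\le1$, the mass $\theta(W)=\sum_{t\in W}\theta_t$ is within $1$ of $2^j$. In particular, $2^{j-1}\le\theta(W)\le2^{j+1}$.

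For a window $W$ of scale $j$, put
$$e(W)=2^{-j}\sum_{t\in W}\theta_t\|M_t-\bar M_{j,t}\|_F^2 .$$
By Jensen's inequality and Lemma 1, $\|M_t-\bar M_{j,t}\|_F^2\le16\int D(z',z_t)\,d\pi_{j,t}(z')$. Summing over the windows of all scales and applying Lemma 4,
$$\sum_We(W)\le16\,\Gamma.\tag{12}$$

**Step 2: a decomposition of $M_t$.** For $W$ of scale $j$, let $Z_W$ be the value of $\bar M_{j,t}$ at the first step of $W$. For $t\in W$, equation (11), the Cauchy–Schwarz inequality and $\rho_j\le2^{1-j}$ give
$$\|\bar M_{j,t}-Z_W\|_F^2\le\rho_j^2\,\theta(W)\,2^je(W)\le8e(W).$$
It follows that
$$\sum_{t\in W}\theta_t\|M_t-Z_W\|_F^2\le34\cdot2^je(W).\tag{13}$$

If $W$ has parent $W'$, put $Y_W=Z_W-Z_{W'}$. Average the inequality
$$\|Y_W\|_F^2\le2\|M_t-Z_W\|_F^2+2\|M_t-Z_{W'}\|_F^2$$
over $t\in W$ with weights $\theta_t$. By (13),
$$\|Y_W\|_F^2\le136\,e(W)+272\,e(W').$$
If $W$ has scale $J$, put $Y_W=Z_W$. There are $J\ell\le\Gamma$ such windows, and each has $\|Y_W\|_F\le1$. For a single step $t$, put $Y_t=M_t-Z_W$, where $W$ is the window of scale $1$ containing $t$.

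These pieces telescope. Together with (12) and (13), this gives
$$M_t=Y_t+\sum_{W\ni t}Y_W,\qquad\sum_W\|Y_W\|_F^2=O(\Gamma),\qquad\sum_t\theta_t\|Y_t\|_F^2=O(\Gamma).\tag{14}$$

**Step 3: truncation.** Let $[Y]$ denote $Y$ with all singular values at most $\sqrt\mu/(J+1)$ set to zero. Then
$$\operatorname{rank}[Y]\le(J+1)^2\|Y\|_F^2/\mu.$$
Define $\tilde M_0=0$ and
$$\tilde M_i=[Y_{t_i}]+\sum_{W\ni t_i}[Y_W],\qquad K_i=\mu I+\tilde M_i^T\tilde M_i .$$
The sum has $J+1$ terms, so $\|M_{t_i}-\tilde M_i\|_{\rm op}\le\sqrt\mu$. In particular $\|\tilde M_i\|_{\rm op}^2\le2+2\mu$, and $K_i$ is admissible.

For every vector $u$,
$$\|M_{t_i}u\|^2\le2\|\tilde M_iu\|^2+2\mu\|u\|^2,$$
and the same holds with the two matrices exchanged. Therefore $K_i/3\preceq H(z_{t_i})+\mu I\preceq3K_i$. Any point within $1/4$ of $q_{t_i}$ is within $1/2$ of $z_{t_i}$. By Lemma 1, its Hessian is within a factor $e<3$ of $H(z_{t_i})$. Thus $K_i$ fits at $q_{t_i}$.

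**Step 4: counting ranks.** We have $\operatorname{rank}(K_i-K_{i-1})\le2\operatorname{rank}(\tilde M_i-\tilde M_{i-1})$. Windows are intervals, so as $i$ increases each piece enters $\tilde M_i$ at most once and leaves at most once. Hence
$$\sum_i\operatorname{rank}(K_i-K_{i-1})\le\frac{4(J+1)^2}\mu\Big(\sum_W\|Y_W\|_F^2+\sum_i\|Y_{t_i}\|_F^2\Big).$$
For the first sum, use $1/\mu\le1/\lambda$. For the second, step $t_i$ reached level $\mu$, so $\mu_{t_i}\le\mu$ and $1/\mu\le\theta_{t_i}/\lambda$. The claim now follows from (14). ∎

The matrices $K_i$ appear only in the analysis. The method never computes them.

### C.6 Completing the proof

Let $R=B^2/\varepsilon$ and $n=(R\log C)^{1/3}$. We first dispose of two easy cases.

- Suppose $R\le4\log^2C$. For a convex function with $1$-Lipschitz gradient, the projected accelerated gradient method on the ball of radius $B$, started at $0$, has error at most $2B^2/(k+1)^2$ after $k$ gradients (Beck & Teboulle, 2009). It is an adaptive model, and it needs $O(1+\sqrt R)=O(1+n)$ blocks.
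- Suppose the first block finds that $g=\nabla\mathcal L(0)$ has $\|g\|\ge2B$. Then we output $-g$, which has norm at most $2$. For $\|u\|\le B$, smoothness and convexity give
$$\mathcal L(-g)\le\mathcal L(0)-\|g\|^2/2\le\mathcal L(0)-B\|g\|\le\mathcal L(u).$$

In the remaining case, $\max\{1,\log C\}<n\le\sqrt R$, and $\mathcal L(0)-\mathcal L(u)\le2B^2$ for all $\|u\|\le B$. Run the method of Section 3 with
$$\lambda=\text{the largest power of two not exceeding }\frac{\log C}n,\qquad J=\lceil\log_2(2n)\rceil,\qquad\ell=\lceil\log(4R)\rceil .$$
Then $\lambda\tau^2\le\log C/(4n^3)=1/(4R)$ and $e^{-\ell}\le1/(4R)$. By Lemma 4, $\mathrm{Gap}_B\le\varepsilon$.

We now count gradients. Put $\chi=\log(2+R)$. The quantities $J$, $\ell$, $\log(2/\lambda)$ and the number of levels are all $O(\chi)$. Since $2^J\le4n$ and $\log C/\lambda\le2n$, both $\Theta$ and $\Gamma/\lambda$ are $O(n\chi^2)$. By Lemma 4, there are $O(n\chi^2)$ outer steps.

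Fix a level, and follow $\Phi(P,K_i)$ through its successive calls, with $K_i$ from Lemma 5. The potential starts at $0$ and is never negative. By Lemmas 3 and 5, the switches from $K_{i-1}$ to $K_i$ raise it by a total of
$$O(\chi J^2\Gamma/\lambda)=O(n\chi^5).$$
Each repair lowers it by at least $1/4$. So this level has $O(n\chi^5)$ repairs.

Each attempt ends in a repair or a return. Over all levels there are therefore $O(n\chi^6)$ attempts, and by Lemma 2 each uses $O(\chi)$ gradients. Each outer step uses two further gradients. The total is $O(n\chi^7)$, and Section 3.3 turns the method into an adaptive model with this many blocks.

Finally, $q_t$ is a convex combination of $0$, $v_t$ and $z_1,\dots,z_{t-1}$. By induction, $\|z_t\|\le B+t/4$. There are at most $L$ outer steps, so the output has norm at most $B+L/4$. ∎

## D Proof of Theorem 2

With embeddings $\pm1$, an example $(x,y)$ with $y\in\{\pm1\}$ has loss $\log(2\cosh\langle z,x\rangle)-y\langle z,x\rangle$.

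### D.1 Arbitrary deterministic methods

We adapt the chain construction and resisting oracle of Nemirovski & Yudin (1983). Let $e_1,\dots,e_{L+1}\in\mathbb R^{2L+2}$ be orthonormal vectors, chosen below, and write $z_{(j)}=\langle z,e_j\rangle$. Put
$$\sigma=\min\{B/\sqrt{L+1},\,L\},\qquad\beta=\sigma/(8L^2).$$
For each $j\le L$, the context contains the covariate $(e_j-e_{j+1})/2$ once with each label. It also contains $2L$ copies of $(\beta e_1,+1)$. Then
$$\mathcal L(z)=\log2+\frac12\big(\log\cosh(\beta z_{(1)})-\beta z_{(1)}\big)+\frac1{2L}\sum_{j=1}^L\log\cosh\frac{z_{(j)}-z_{(j+1)}}2 .$$

If $z_{(j)}=0$ for all $j\ge t$, the value and gradient at $z$ depend only on $e_1,\dots,e_t$. After query $t$, we choose $e_t$ orthogonal to all queries so far and to $e_1,\dots,e_{t-1}$, and answer accordingly. We choose $e_{L+1}$ orthogonal to all queries, to $e_1,\dots,e_L$, and to the output $\hat z$. All answers are then consistent with one context, and $\hat z_{(L+1)}=0$.

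Let $\zeta=\hat z_{(1)}/(2L)$. By Jensen's inequality,
$$\mathcal L(\hat z)-\log2\ge\tfrac12\big(\log\cosh\zeta-2L\beta\zeta\big)\ge-2L^2\beta^2=-\frac{\sigma^2}{32L^2}.$$
The second inequality uses, with $a=2L\beta\le1/4$,
$$\sup_\zeta\,(a\zeta-\log\cosh\zeta)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a)\le a^2 .$$

The comparator $u=\sigma\sum_je_j$ has norm at most $B$. Since $\beta\sigma\le1/8$,
$$\mathcal L(u)-\log2\le\frac{\beta^2\sigma^2}4-\frac{\beta\sigma}2\le-\frac{15\,\sigma^2}{256L^2}.$$
Hence $\mathrm{Gap}_B(\hat z)\ge7\sigma^2/(256L^2)\ge\frac1{80}\min\{1,B^2/L^3\}$. ∎

### D.2 Fixed coefficients

We reduce to the polynomial argument used for quadratics by Arjevani & Shamir (2016). Define
$$Q_0=1,\qquad Q_k(h)=1-h\sum_{s<k}\alpha_{k,s}Q_s(h).$$
The odd polynomial $tQ_L(t^2)$ has degree at most $2L+1$ and derivative $1$ at $0$. Bernstein's inequality states that $|Q'(0)|\le\deg Q\cdot\max_{[-1,1]}|Q|$ for every real polynomial $Q$. So some $h\in(0,1]$ satisfies $hQ_L(h)^2\ge(2L+1)^{-2}$.

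Let every covariate be the scalar $\sqrt h$. Choose $z^*\in[B/2,B]$ with $\tanh(\sqrt h\,z^*)$ rational, and choose labels with this mean. Then $z^*$ minimizes $\mathcal L$, and
$$\mathcal L'(z)=\sqrt h\,\big(\tanh(\sqrt h\,z)-\tanh(\sqrt h\,z^*)\big)=h(z-z^*)+O(|z|^3+B^3).$$
For $B\le1$, induction on $k$ gives $z^*-A_k=z^*Q_k(h)+O(B^3)$, with constants depending only on $L$ and $\Lambda$. Since $\mathcal L''(z)=h(1+O(z^2))$,
$$\mathrm{Gap}_B(A_L)=\frac h2(z^*)^2Q_L(h)^2+O(B^4)\ge\frac{B^2}{72L^2}-O(B^4).$$
This is at least $B^2/(100L^2)$ once $B\le B_0(L,\Lambda)$. ∎

## E Proofs of the Corollaries

**Corollary 1.** We use the contraction inequality of Maurer (2016). If the functions $\phi_i:\mathbb R^{d'}\to\mathbb R$ are $K$-Lipschitz, then
$$\mathbb E\sup_f\sum_i\epsilon_i\phi_i(f(x_i))\le\sqrt2\,K\;\mathbb E\sup_f\sum_{i,k}\epsilon_{ik}f_k(x_i),$$
where the $\epsilon_i$ and $\epsilon_{ik}$ are independent random signs.

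The map $f\mapsto-\log p(y\mid f)$ is $2$-Lipschitz. For the class $\{A\psi:\|A\|\le B+2L\}$, the expectation on the right is at most $(B+2L)\sqrt{Nd'}$. By symmetrization, the expected supremum over this class of the population loss minus the in-context loss is at most $4\sqrt2\,(B+2L)\sqrt{d'/N}$.

The output $A_L$ lies in this class and is independent of $(x_{N+1},y_{N+1})$. For every fixed $A$ with $\|A\|\le B$, Theorem 1 gives $\mathbb E\mathcal L(A_L)\le\mathbb E\mathcal L(A)+\varepsilon$. Combining the two bounds proves the claim. ∎

**Corollary 2.** Take $N=1$, $\psi\equiv1$ and the vocabulary $\{0,-a_1,\dots,-a_n\}$, with the zero token as the label. Then $\mathcal L(z)=\log(1+\sum_ce^{-\langle a_c,z\rangle})$.

For $B=\log(4n)/\gamma$, we have $\mathcal L(Bu)\le\log(5/4)$. Theorem 1 with $\varepsilon=1/4$ returns a point $z$ with $\mathcal L(z)\le\log(5/4)+1/4<\log2$, using the stated number of gradients. This forces $e^{-\langle a_c,z\rangle}<1$ for every $c$. ∎
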